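\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,latexsym}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{corollary}[lemma]{Corollary}
\newtheorem{definition}[lemma]{Definition}
\newtheorem{observation}{Observation}
\newcommand{\Bx}{\mathrm{Box}}

\title{Tight Conditional Lower Bounds for\\ Relational Boosted Regression Trees}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
The algorithm of Cromp, Samadian and Pruhs trains $m$ boosted regression trees with $L$ leaves, on a fixed acyclic join of tables with $n$ rows, in $\tilde O(nm^3L^3)$ operations. Assuming the Strong Exponential Time Hypothesis, we show that in the range $mL=O(n)$ no polynomial factor can be saved uniformly over acyclic schemas. The input is only a database, so the reduction makes greedy boosting itself build the hard ensemble. The bound holds for their splitting rule, which adds the mean squared errors of the two children. It also holds for every size-weighted rule given by a smooth, concave, non-affine function of the variance, but not for the CART rule. When the earlier trees are part of the input, we also match their exact and sketched bounds for the sum of squared residuals, and their sketched bound for growing one more tree.
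\end{abstract}

\section{Introduction}

Training data is often spread over tables $T_1,\dots,T_\tau$ whose join $J=T_1\Join\cdots\Join T_\tau$ is far larger than the tables themselves. A relational algorithm learns from $J$ without building it. Boosted regression trees are awkward in this setting. Each tree is fitted to the residuals of the earlier ones, and an ordinary implementation keeps a residual next to each row of $J$. Without $J$ there is nowhere to keep them.

Cromp, Samadian and Pruhs~\cite{csp} recompute the aggregates they need from the leaves of the earlier trees, either exactly or through a tensor sketch. For a fixed acyclic schema, tables of at most $n$ rows, and $m$ trees of $L$ leaves, their methods have the following costs, up to logarithmic factors.

\begin{center}
\begin{tabular}{llll}
\toprule
Task & Input & Cost & Lower bound\\
\midrule
Sum of squared residuals, exactly & tables and $m$ trees & $nm^2L^2$ & Theorem~\ref{thm:ssr}\\
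Training all $m$ trees, exactly & tables only & $nm^3L^3$ & Theorem~\ref{thm:main}\\
Sum of squared residuals, approximately & tables and $m$ trees & $nmL$ & Theorem~\ref{thm:assr}\\
One more tree, with approximate splits & tables and $m$ trees & $nmL^2$ & Theorem~\ref{thm:atree}\\
\bottomrule
\end{tabular}
\end{center}

We prove that all four exponents are optimal under the Strong Exponential Time Hypothesis (SETH), whenever $m$ and $L$ are powers of $n$ with $mL=O(n)$. Optimal means that for each $\epsilon>0$ there is a fixed acyclic schema on which a factor $n^{\epsilon}$ cannot be saved. The schema depends on $\epsilon$, and the numbers in the input have $O(\log^2 n)$ bits.

The main result is the second line. The other three reductions hand the algorithm trees that encode a hard instance. Such a reduction says nothing about the cost of training, because the trees that boosting produces might be special, and work might be shared between rounds. In Section~\ref{sec:train} we build a database on which greedy boosting follows a prescribed plan for all $m$ rounds, however ties are broken. The first two thirds of the trees write two lists into their leaves. The last third searches those lists and the tables for a solution to a hard problem, and reports the outcome in its choice of splitting features. Three trees already need time about $nL^3$, and trees of constant depth need time about $nm^3$.

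The splitting rule matters. The cubic bound holds for the rule described in~\cite{csp}, for standard deviation reduction, and for Gaussian entropy reduction. For the CART rule the squared residuals cancel, and quadratic cost suffices. Among size-weighted rules given by a smooth, increasing, concave function of the variance, CART is the only exception (Corollary~\ref{cor:dich}).

\subsection{Preliminary}

\subsubsection{Splitting Rules and Relational Algorithms}\label{sec:rules}

Tables are sets of numerical rows. One column is the label, and every other column, including the join keys, is a feature. A schema is acyclic if its tables can be arranged in a tree in which the tables containing any given column are connected.

The residual of a row of $J$ is its label minus the predictions of all earlier trees. A \emph{split} of a node chooses a feature and a threshold. Rows below the threshold go left, the others go right, and both sides must be nonempty. Let $p$ be the fraction of the node's rows that go left. Let $V_-$ and $V_+$ be the variances of the residuals on the left and right, that is, the mean squared errors of the two children. The greedy algorithm picks a split of least \emph{score}, where the score is one of
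\[
V_-+V_+\quad\text{(the \emph{unweighted rule})},\qquad\qquad
pf(V_-)+(1-p)f(V_+)\quad\text{(the \emph{$f$-rule})}.
\]
Each tree is grown breadth first to depth $h$, where $L=2^h$, splitting every node that has a split. Each leaf predicts its mean residual. Ties may be broken arbitrarily.

The choice $f(V)=V$ is CART~\cite{cart}. The choice $f(V)=\sqrt V$ is standard deviation reduction~\cite{quinlan}, and $f(V)=\log V$ is Gaussian entropy reduction (see~\cite{nowozin}). Call $f$ \emph{curved} if it is concave, three times continuously differentiable on $(0,\infty)$, and not affine. The text of~\cite{csp} specifies the unweighted rule, which is also studied in~\cite{ishwaran}. The simplified formula displayed in~\cite{csp} is closer to CART, so we say what happens under both readings.

A SumProd query sums, over the rows of $J$, a product of functions of single columns. On a fixed acyclic schema it takes $\tilde O(n)$ operations, even when grouped by a table~\cite{faq}. The indicator of a leaf is such a product. Hence the residual expands into $O(mL)$ products and its square into $O(m^2L^2)$. Running these queries at each of the $O(mL)$ nodes gives every score, for any of the rules, in $\tilde O(nm^3L^3)$ operations. As in~\cite{csp}, upper bounds count arithmetic operations, and we count an evaluation of $f$ as one. The running times printed in~\cite{csp} have one more factor $m$. It comes from the bound of~\cite{faq}, where that letter denotes the number of tables, and we omit it.

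\subsubsection{SETH and the Matching Problem}

SETH~\cite{ip} states that for every $\epsilon>0$ there is a $w$ such that satisfiability of width-$w$ CNF formulas with $\nu$ variables has no bounded-error randomized algorithm running in time $O(2^{(1-\epsilon)\nu})$. Throughout, fix $\alpha,\beta\ge0$ with $0<\alpha+\beta\le1$.

\begin{definition}\label{def:needs}
A problem \emph{needs time $n^\sigma$} if for every $\epsilon>0$ there are an acyclic schema and a constant $c$ with the following property. No bounded-error randomized word-RAM algorithm solves, in time $O(n^{\sigma-\epsilon})$, all inputs over that schema with at most $n$ rows per table, $m\le cn^\alpha$, $L\le cn^\beta$, and rational numbers of at most $c\log^2n$ bits.
\end{definition}

A \emph{matching instance} has four disjoint sets of \emph{items} $X_1,\dots,X_4$. For $j=1,\dots,k$ it has a map $u_j$ from items to $[q]$ and a relation $R_j\subseteq[q]^4$. A \emph{solution} is a tuple $(x_1,\dots,x_4)\in X_1\times\dots\times X_4$ with $(u_j(x_1),\dots,u_j(x_4))\in R_j$ for all $j$. We may assume that $R_j\subseteq u_j(X_1)\times\dots\times u_j(X_4)$. By adding a trivial constraint we may also assume that $u_k\equiv1$.

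\begin{lemma}\label{lem:seth}
Assume SETH. Let $e_1,e_2,e_3\in[0,1]$ and $e_4=1$, with $\sigma=\sum_ie_i>1$. Consider matching instances with $q\le n^\delta$ and $|X_i|\le 2n^{e_i}$, where $|X_i|=1$ if $e_i=0$. Suppose that for every fixed $k$ and $\delta\in(0,1)$ they can be decided in time $O(n^{1+6\delta})$ plus at most two calls to a problem $\Pi$. Suppose the calls use an acyclic schema depending only on $k$ and $\delta$, at most $n^{1+5\delta}$ rows per table, $m=O(n^\alpha)$, $L=O(n^\beta)$, and $O(\log^2n)$-bit numbers. Then $\Pi$ needs time $n^\sigma$.
\end{lemma}
\begin{proof}
It suffices to treat $\epsilon\le\sigma-1$. Put $\delta=\epsilon/40$, and let $w$ be the width that SETH gives for $\epsilon/10$. Given a width-$w$ formula, put $n=\lceil2^{\nu/\sigma}\rceil$. Divide the variables into four groups of sizes at most $\lceil e_i\nu/\sigma\rceil$, and let $X_i$ be the set of assignments to group $i$.

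Separately, divide the variables into $\lceil8w/\delta\rceil$ nearly equal blocks. Make one constraint $j$ for each set of $w$ blocks. The map $u_j$ restricts an assignment to those blocks, and $R_j$ says that all clauses inside them are satisfied. The number of constraints is constant. Since $\sigma\le4$, we have $q\le2^{\delta\nu/8+w}\le n^\delta$ for large $\nu$. Solutions are exactly the satisfying assignments.

An algorithm for $\Pi$ with exponent $\sigma-\epsilon$ would answer the calls in time $O(n^{(1+5\delta)(\sigma-\epsilon)})=O(n^{\sigma-\epsilon/2})$, which also covers the remaining work. This is $O(2^{(1-\epsilon/8)\nu})$, contradicting the choice of $w$.
\end{proof}

\subsection{Related Works}

Single regression trees over joins are trained by the aggregate engine of~\cite{lmfao}. The closest work after~\cite{csp} is JoinBoost~\cite{joinboost}, which boosts with the CART rule and uses the cancellation of squared residuals. It observes that residual updates on many-to-many schemas create cycles in the join, and it avoids them by restricting the features of each tree. The exponential dependence on $\tau$ of the tensor sketch~\cite{anw} is removed for tensor products in~\cite{ahle} and for acyclic tensor networks in~\cite{heddes}. We know of no published lower bound for relational boosting. SETH-based bounds for kernel methods and neural networks are given in~\cite{bis}.

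Several ingredients below are standard. Lemma~\ref{lem:seth} is the split-and-list reduction of~\cite{williams,pw}, with variables grouped into blocks as in~\cite{lvw}. It is well known that greedy splitting cannot see a parity pattern~\cite{skewing}, and we apply this to the variance of the labels. Making an iterative algorithm solve a hard problem as a side effect is the theme of~\cite{ds} for the simplex method. What is new is the construction that controls polynomially many boosting rounds with polylogarithmic precision, and the resulting cubic bound.

Section~\ref{sec:exact} treats exact algorithms and Section~\ref{sec:approx} treats approximation algorithms. Appendix~\ref{app} lists the tables of the main construction.

\section{Exact Algorithms}\label{sec:exact}

\subsection{The Sum of Squared Residuals (Construction 1)}\label{sec:ssr}

Take a matching instance, and number the items of each $X_i$ by $\mathrm{id}(x)=1,2,\dots$. Construction 1 has the following tables.
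\begin{itemize}
\item A table with columns $(\mathrm{key},y)$ and rows $(x_4,0)$ for $x_4\in X_4$. Thus all labels are $0$.
\item For $i=1,2,3$, a table with one column $z_{i,0}$, holding $2\,\mathrm{id}(x)+\frac12$ for each $x\in X_i$.
\item For $j\in[k]$, a table with columns $(\mathrm{key},z_{1,j},z_{2,j},z_{3,j})$. It has the row $(x_4,v_1+\frac12,v_2+\frac12,v_3+\frac12)$ whenever $(v_1,v_2,v_3,u_j(x_4))\in R_j$.
\end{itemize}
The schema is acyclic, and each table has at most $2nq^3$ rows. For $x\in X_i$ with $i\le3$, let $\Bx(x)$ be the region
\[
2\,\mathrm{id}(x)<z_{i,0}<2\,\mathrm{id}(x)+1,\qquad u_j(x)<z_{i,j}<u_j(x)+1\quad(j\in[k]).
\]

\begin{observation}\label{obs}
The region $\Bx(x_1)\cap\Bx(x_2)\cap\Bx(x_3)$ contains a row of the join if and only if $(x_1,x_2,x_3)$ extends to a solution. If $X_i=\{x\}$, then every row lies in $\Bx(x)$.
\end{observation}

The boxes of $s$ items of $X_i$ are leaves of one tree of depth $\lceil\log_2s\rceil+2k+2$. The tree does a binary search on $z_{i,0}$ and then tests the faces of the one remaining box. So the indicator $F_i$ of $\bigcup_{x\in X_i}\Bx(x)$ is a sum of $\lceil n^\alpha\rceil$ trees with $O(n^\beta)$ leaves, provided $e_i\le\alpha+\beta$.

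\begin{theorem}\label{thm:ssr}
Under SETH, computing the exact sum of squared residuals of $m$ given trees with at most $L$ leaves needs time $n^{1+2\alpha+2\beta}$.
\end{theorem}
\begin{proof}
Take $(e_1,e_2,e_3)=(\alpha+\beta,\alpha+\beta,0)$. The sums of squared residuals of the ensembles $F_1+F_2$ and $F_1-F_2$ differ by $4\sum_JF_1F_2$. By Observation~\ref{obs}, this is positive exactly when there is a solution. Apply Lemma~\ref{lem:seth}.
\end{proof}

\subsection{Training Boosted Trees (Construction 2)}\label{sec:train}

Fix the unweighted rule or the $f$-rule for a curved $f$. Take a matching instance with $e_1=e_2=e_3=\alpha+\beta$, and assume that $n$ is large.

The labels will be a small signal plus large symmetric noise. No tree can fit the noise, so its variance can steer the splits in every round. Below the root, each split is forced by a pattern of variances that stays invisible until the parent has been split. Root splits are driven by a clock, which each tree advances by fitting one piece of signal. The trees fit the boxes of $X_1$ and then those of $X_2$. Finally they compare, inside each box of $X_3$, two splits whose order depends on the cross term of Theorem~\ref{thm:ssr}.

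\paragraph{The plan.}
Let $m'=\lceil n^\alpha\rceil$ and $m=3m'$. For $i=1,2,3$, trees $(i-1)m'+1,\dots,im'$ form \emph{family $i$}. Let $h_0$ be the least integer with $2^{h_0-1}-1\ge2n^\beta$. Put $h=h_0+2k+4$ and $L=2^h=O(n^\beta)$.

The \emph{spatial} features are a clock $c$ and, for each family $i$, the features $s_{i,1},s_{i,2},z_{i,0},\dots,z_{i,k}$. Each has planned range $(0,K)$, where $K$ is the least power of two above $8(n+m+L)$.

Every node of depth less than $h$ gets a planned \emph{cut}, consisting of a spatial feature and an integer strictly inside the node's planned box. The cut determines the planned boxes of the children. The root of tree $t$ gets $(c,2t)$. Two siblings always share one cut, on a feature different from the one their parent cuts. By default, in family $i$, this cut halves the range of the first of $s_{i,1},s_{i,2}$ that the parent does not cut.

The exceptions lie below the \emph{slots}, which are the $2^{h_0-1}$ nodes of depth $h_0$ in the right subtree of each root. Reserve one slot in each tree for the clock, and give each item of $X_i$ its own slot in family $i$.
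\begin{itemize}
\item For an item $x\in X_i$, start at the right child of its slot. Assign to successive nodes the cuts
\[
(z_{i,0},2\,\mathrm{id}(x)),\ (z_{i,1},u_1(x)),\ \dots,\ (z_{i,k},u_k(x)),
\]
moving right after each. Then assign the same cuts with each integer increased by $1$, moving left after each. The node reached has depth $h-1$. Call it the \emph{terminal} of $x$, of \emph{type} $i$.
\item For the reserved slot of tree $t$, give its right child the cut $(c,2t+1)$. From that child keep moving left, through default cuts, down to depth $h-1$. The node reached is a terminal of type $0$.
\end{itemize}

Number the cuts of all trees by $\iota=1,2,\dots$, counting the cut of two siblings once. There are at most $mL$ of them. Put $\zeta=1/(100mL)$. The \emph{position} $\theta$ of cut $\iota$ is its integer plus $10\iota\zeta$, and its \emph{window} is $[\theta-3\zeta,\theta+3\zeta]$. The windows are pairwise disjoint, and each lies above its integer by less than $1/4$. A split \emph{follows} a cut if it uses the same feature and a threshold in $(\theta-2\zeta,\theta+2\zeta]$. The \emph{base point} of a node is the lower corner of its planned box plus $(\frac12,\dots,\frac12)$.

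\paragraph{Switches.}
There are five more features $b_0,\dots,b_4\in\{0,1\}$, called \emph{switches}. They are functions of $g=(g_0,g_1,g_2,g_4)\in\mathbb Z_3^4$:
\[
b_i=\mathbf 1[g_i\ne0]\quad(i\ne3),\qquad b_3=\mathbf 1[g_1+g_2\ne1].
\]
Put $\psi_i=2-3b_i$. For uniform $g$ the switches are pairwise independent, with $\Pr[b_i=0]=1/3$, $\mathbb E\psi_i=0$ and $\mathbb E\psi_i^2=2$. The pairs $(g_1,g_2)=(0,1),(1,0),(2,2)$ give $\psi_1\psi_2=-2,-2,1$. Since $\mathbb E\psi_1\psi_2=0$, it follows that
\begin{equation}\label{eq:triple}
\mathbb E[\psi_1\psi_2\mid b_3]=-\psi_3/2 .
\end{equation}

\paragraph{Sites.}
Set
\begin{gather*}
N_0=n^{3k+5},\qquad \mu=3N_0^2,\qquad U=N_0^6,\qquad W=N_0^8,\qquad N=4W,\qquad \Lambda=N^4,\\
H_\ell=\Lambda^{h+3+\ell}\quad(0\le\ell\le h),\qquad V_0=\Lambda^{2h+4}=\Lambda H_h .
\end{gather*}
The data is a collection of \emph{sites}. A site $P$ has a value for each spatial feature, a \emph{signal}, and an \emph{energy} $e_P$. The last two are integer functions of $g$, and are zero unless stated. For each $g$, the pair $(P,g)$ contributes the same number of rows to the join. These rows have the spatial features of $P$ and the switches of $g$. Their labels have mean equal to the signal and variance $V_0+e_P(g)$. The sites are as follows.
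\begin{enumerate}
\item \emph{Probes.} There is one site for each row of the join of Construction 1, with the same $z$-values and with $c=K-\frac12$. Its values $s_{i,1},s_{i,2}$ are those of the base point of the terminal of the item named by $z_{i,0}$.
\item \emph{Guides.} Each node $v$ of depth $\ell-1$, for $1\le\ell\le h-1$, has ten sites. Let $\theta$ be the position of its cut and $\theta'$ that of its children's cut. The sites agree with the base point of $v$ except in these two features, where they take the values $(\theta\pm3\zeta,\ \theta'+j\zeta)$ for $j=-2,\dots,2$. Their energies are $\pm H_\ell\cdot(1,-2,2,-2,1)$, with the same choice of sign.
\item \emph{Switch pairs.} The parent $v$ of each terminal has two sites. They agree with the base point of $v$ except in the feature that $v$ cuts, where they take the values $\theta\pm3\zeta$. On the terminal's side the signal and energy are
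\[
\begin{array}{lll}
\text{type }0: & \mu\psi_0, & -H_h\psi_0;\\
\text{type }i\in\{1,2\}: & 2N_0\psi_i, & -H_h\psi_i;\\
\text{type }3: & 0, & -H_h\psi_3-(H_h+1)\psi_4.
\end{array}
\]
On the other side both are negated. The switches appearing in this energy are the \emph{own} switches of the terminal and of its sibling.
\item \emph{Clock sites.} Each tree $t$ has three sites whose spatial features other than $c$ equal $\frac12$. Let $\theta_t$ be the position of its root cut. The \emph{root pair} has $c=\theta_t-\zeta$ with energy $-10U$, and $c=\theta_t+\zeta$ with energy $10U$. The \emph{offset} has $c=2t+\frac12$ and energy $\mu^2/N_0-4\mu^2$.
\item \emph{Anchors.} There are $W$ sites at $(-1,\dots,-1)$ and $2W$ sites at $(K+1,\dots,K+1)$.
\end{enumerate}
There are at most $N_0$ sites other than anchors, and at most $N$ in all. No site has its value of $c$ strictly between those of a root pair. So one partition of the root separates pair $t$, and we call it \emph{clock split $t$}.

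The guide and switch pair of $v$ lie inside the planned box of $v$, at distance at least $\frac12$ from its boundary. They therefore reach $v$ if all its proper ancestors follow their cuts. Under the same condition, a probe reaches the terminal of $x$ exactly when it lies in $\Bx(x)$. No probe reaches the sibling of that terminal, because $u_k\equiv1$.

Appendix~\ref{app} realizes the sites as the join of a fixed acyclic schema with at most $n^{1+5\delta}$ rows per table. This adds \emph{masked} columns. Each masked column, taken alone, is independent of the tuple formed by the spatial features, the switches and the label.

For an $f$-rule, choose a rational square $v_0>0$ with $f''(v_0)<0$, and finally multiply all labels by the rational number $\sqrt{v_0/V_0}$. Equivalently, we keep the labels and replace $f$ by $F(V)=f(v_0V/V_0)$.

\paragraph{Analysis.}
Call a tree \emph{faithful} if the following hold.
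\begin{itemize}
\item Every terminal splits on one of its own switches.
\item Every sibling of a terminal does the same or, under the unweighted rule only, follows its cut.
\item Every other node of depth less than $h$ follows its cut.
\end{itemize}
In Lemmas~\ref{lem:res}--\ref{lem:below} we assume that trees $1,\dots,t-1$ are faithful, and we study round $t$. The \emph{zone} of an item $x\in X_i$ is the slab $2\,\mathrm{id}(x)<z_{i,0}<2\,\mathrm{id}(x)+\frac54$. The zone of tree $t'$ is the slab $2t'<c<2t'+\frac54$.

\begin{lemma}\label{lem:res}
The residuals of the rows of $(P,g)$ have variance $V_0+e_P(g)$ and mean $\bar r=\sum_{i=0}^2a_i(P)\psi_i(g)$, for coefficients $a_i$ with these properties.
\begin{enumerate}
\item[(a)] $2\sum_P(a_1^2+a_2^2)\le8N_0^3$ and $2\sum_P(a_0^2+a_1^2+a_2^2)\le18N_0^5$. Under an $f$-rule, $\sum_Pa_i(P)=0$ for each $i$.
\item[(b)] The function $a_0$ vanishes outside the zones of the trees. In the zone of tree $t'$ its support lies to the right of clock split $t'$. There, $2\sum a_0^2$ equals $4\mu^2$ if $t'\ge t$, and is at most $4\mu^2-2\mu^2/N_0$ if $t'<t$.
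\item[(c)] If $t>2m'$, then $a_1a_2\ge4$ at each probe lying in $\Bx(x_1)\cap\Bx(x_2)$ for some $x_1\in X_1$ and $x_2\in X_2$. At all other sites $a_1a_2=0$.
\end{enumerate}
\end{lemma}
\begin{proof}
The labels have the stated form. Suppose the residuals have it before a faithful tree is fitted. By pairwise independence, a leaf predicts $0$ unless its parent splits on $b_i$ with $i\le2$. In that case it predicts $\psi_i$ times the average of $a_i$ over the parent's sites. So the round subtracts from $a_i$ its average on each node that splits on $b_i$, and changes nothing else.

These nodes are terminals of type $i$ and their siblings. Each lies, together with its switch pair, in the zone of its item (for $i=1,2$) or of its tree (for $i=0$). Zones of the same type are disjoint and contain no anchor. Thus, just before such a node is fitted, $a_i$ is nonzero at exactly one of its sites. Let $a$ be that value and $N'\le N_0$ the number of sites in the node. Fitting lowers $\sum a_i^2$ by $a^2/N'$, makes the sum of $a_i$ over the node zero, and leaves the value $-a/N'$ at the node's other sites.

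The bounds in (a) hold initially, and the sums of squares never increase. Under an $f$-rule, the two sites of a pair are fitted in the same round, so $\sum_Pa_i$ stays zero. Part (b) is the case $a=\mu$, since the terminal and its sibling lie in the right subtree of their root.

For (c), take $a=2N_0$. A probe has $a_i\le-2$ if it lies in the box of an item of $X_i$, and $a_i=0$ otherwise. Every other site is an anchor or has $z_{1,0}=\frac12$ or $z_{2,0}=\frac12$. So it misses all zones of type $1$ or all zones of type $2$.
\end{proof}

Call a node of tree $t$ \emph{reached} if all its proper ancestors follow their cuts. Let $S$ be one side of a spatial or switch split of a reached node. Give each pair $(P,g)$ weight $1/81$, and let $N(S)\ge1/3$ be the total weight of $S$. With sums weighted in the same way, the residual variance on $S$ is
\begin{equation}\label{eq:var}
V_0+\frac{E(S)}{N(S)},\qquad\text{where}\quad E(S)=\sum_Se_P(g)+N(S)\operatorname{Var}_S(\bar r).
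\end{equation}
By Lemma~\ref{lem:res}(a), the last term and the offsets together contribute at most $54N_0^5\le U$ to $|E(S)|$. We write $N_\pm$ and $E_\pm$ for the values on the two sides.

Let $V$ be the variance at the node. For a split, put
\[
\Delta=V_+-V_-,\qquad \gamma=V-pV_--(1-p)V_+ .
\]
Here $\gamma$ is the variance between the two child means. It is nonnegative, and at most $U$ divided by the number of sites in the node. It vanishes for spatial splits and for splits on $b_3$ or $b_4$. A split on a masked column has $\Delta=\gamma=0$. Define the \emph{gain} of a split as
\[
G=(1-2p)\Delta+2\gamma\quad\text{(unweighted rule)},\qquad
G=\sqrt{p(1-p)}\,|\Delta|\quad\text{($f$-rule)}.
\]

\begin{lemma}\label{lem:cmp}
Consider two splits of a reached node, and mark the quantities of the second by primes. Under the unweighted rule, the first has smaller score exactly when $G>G'$. Under either rule, the first has strictly smaller score in each of these cases:
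\begin{enumerate}
\item[(a)] $G\ge2G'$ and $G\ge H_0$;
\item[(b)] $\gamma=\gamma'=0$, $G>0$ and $G\ge(1+1/N)G'$;
\item[(c)] $\gamma=\gamma'=0$, $p=p'=1/3$ and $\Delta>\Delta'>0$.
\end{enumerate}
\end{lemma}
\begin{proof}
The unweighted score equals $2V-G$, which settles that rule.

All energies are at most $5H_h$ in absolute value, so all variances are $V_0(1+O(1/\Lambda))$. On this range, $F''=F''(V_0)(1+O(1/\Lambda))<0$ and $|F'|=O(V_0|F''(V_0)|)$. Taylor's theorem around $V-\gamma$ gives
\[
\frac{2\,(F(V)-\text{score})}{|F''(V_0)|}=(1+O(1/\Lambda))\,G^2+O(V_0\gamma).
\]
This proves (b). It also proves (a), because $V_0\gamma\le V_0U=o(H_0^2)$. In case (c) the score is $\frac13F(V-\frac23\Delta)+\frac23F(V+\frac13\Delta)$. Its derivative in $\Delta>0$ is $\frac29(F'(V_+)-F'(V_-))<0$.
\end{proof}

\begin{lemma}\label{lem:hide}
Let $u$ be a reached node of depth $\ell$, and let $S$ be a side of a spatial or switch split of $u$. Let $v$ be a node of any planned tree, other than the parent of $u$, with depth at least $\ell-1$. Then the energies of the guide of $v$ sum to zero over $S$, and so do those of its switch pair.
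\end{lemma}
\begin{proof}
The set $S$ is defined by conditions on single features. The energy of a guide is a product of two functions of different features, each summing to zero. So its sum over $S$ vanishes unless the conditions separate its sites in both features. Likewise, the sum for a switch pair vanishes unless one condition separates its two sites and another tests a switch.

Only one condition comes from the split of $u$. If either sum is nonzero, then some proper ancestor $u'$ of $u$ has its threshold in the window of the cut of $v$ or of the cut of $v$'s children. Windows are disjoint, so that cut is the cut of $u'$. Now $u'$ has depth at most $\ell-1$ and $v$ has depth at least $\ell-1$. Hence $u'$ is the parent of $u$, and it is $v$ or the sibling of $v$. The first case is excluded. In the second, the sites in question reach $v$, so none of them is in $S$.
\end{proof}

\begin{lemma}\label{lem:root}
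The root of tree $t$ chooses clock split $t$.
\end{lemma}
\begin{proof}
Masked splits have gain $0$. Because of the anchors, every other split has $N_-\in[W,W+N_0]$ and $N_+\in[2W,2W+N_0]$. By Lemma~\ref{lem:hide}, the energies of guides and switch pairs cancel on each side. The root pairs add $-10U$ to $E_-$ and $10U$ to $E_+$ for a clock split, and add nothing otherwise. Everything else contributes at most $U$ to $|E_\pm|$.

Put $D=E_+/2-E_-$. Let $\omega=1/3$ for the unweighted rule and $\omega=\sqrt2/3$ for an $f$-rule. Since $UN_0/W=o(1)$, equation~\eqref{eq:var} gives
\[
WG/\omega=D+6W\gamma+o(1)\quad\text{(unweighted rule)},\qquad
WG/\omega=|D|+o(1)\quad\text{($f$-rule)}.
\]
Here $6W\gamma\le2U$. So $WG/\omega\le4U$ for a split that is not a clock split, while a clock split has $\gamma=0$ and $13U\le D\le17U$.

Both sides of a clock split have mean residual zero. Hence $E_-+E_+$ is the same for all clock splits, and $D$ is a constant minus $\frac32E_-$. Passing from clock split $t'$ to clock split $t'+1$ adds three terms to $E_-$:
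\begin{itemize}
\item the offset energy $\mu^2/N_0-4\mu^2$;
\item the sum $2\sum a_0^2$ over the zone of tree $t'$;
\item a part of $2\sum(a_1^2+a_2^2)$, which lies in $[0,8N_0^3]$.
\end{itemize}
We have $\mu^2/N_0=9N_0^3$. By Lemma~\ref{lem:res}(b), the total change is at most $-N_0^3$ for $t'<t$, and at least $9N_0^3$ for $t'\ge t$. So the gain of clock split $t$ is positive and at least $1+1/(20U)\ge1+1/N$ times any other gain.

This settles the unweighted rule. Under an $f$-rule, Lemma~\ref{lem:res}(a) shows that every split of the root has $\gamma=0$, so Lemma~\ref{lem:cmp}(b) applies.
\end{proof}

\begin{lemma}\label{lem:below}
Tree $t$ is faithful.
\end{lemma}
\begin{proof}
The root follows its cut by Lemma~\ref{lem:root}. We continue by induction on depth. Let $u$ be a reached node of depth $\ell$, with $1\le\ell\le h-1$, and let $v$ be its parent.

First consider splits that are not on an own switch of $u$. Masked splits have gain $0$. For the others, the energy of the switch pair of $v$, if there is one, contributes zero by pairwise independence. By Lemma~\ref{lem:hide}, everything except the guide of $v$ contributes at most
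\[
2N_0H_{\ell-1}+10UN_0+U\le3N_0H_{\ell-1}
\]
to $|E_\pm|$. Together with the term $2\gamma$, this changes the gain by at most $18N_0H_{\ell-1}+2U\le H_\ell/N^3$.

Exactly five sites of the guide of $v$ lie in $u$. Their energies sum to zero, and only a split that follows the cut of $u$ separates them. Thus a split that does not follow the cut has $G\le H_\ell/N^3$.

Now take one threshold in each of the four gaps between these sites. The guide adds $\pm H_\ell\cdot(1,-1,1,-1)$ to $E_-$ for these four splits, and the opposite to $E_+$. Its contribution to $\Delta$ therefore alternates in sign and has absolute value at least $H_\ell/N$. The four values of $N_+-N_-$ are strictly decreasing integers, so the first two are positive or the last two are negative. Hence, for one of the four splits, $N_+-N_-$ is nonzero and has the same sign as the guide's contribution to $\Delta$. For this split both $|1-2p|$ and $\sqrt{p(1-p)}$ are at least $1/N$, so
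\[
G\ge H_\ell/N^2-H_\ell/N^3\ge\max(2H_\ell/N^3,\ H_0).
\]
By Lemma~\ref{lem:cmp}(a), the node $u$ follows its cut or splits on one of its own switches.

Finally let $u$ be a terminal or the sibling of one, with $N'\le N$ sites. Everything except the energy of the switch pair of $v$ changes any gain by at most $H_h/N^3$, by the estimate above with $\ell=h$. A split on an own switch has $p=1/3$. The pair contributes at least $3H_h/N'$ to its $\Delta$ at the terminal, and at most $-3H_h/N'$ at the sibling. So this split has $G\ge H_h/N-H_h/N^3$ at the terminal, and under an $f$-rule also at the sibling. Lemma~\ref{lem:cmp}(a) shows that an own switch is chosen in these cases.
\end{proof}

\begin{theorem}\label{thm:main}
Assume SETH, and use the unweighted rule or the $f$-rule for a curved $f$. Given only the tables and the numbers $m$ and $L$, training $m$ greedy boosted regression trees with $L$ leaves needs time $n^{1+3\alpha+3\beta}$. This holds however ties are broken, and even if only the splitting feature of each node has to be reported.
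\end{theorem}
\begin{proof}
Train on Construction 2. By Lemma~\ref{lem:below} and induction on $t$, every tree is faithful. Consider the terminal of an item $x_3\in X_3$. Let $N'$ be its number of sites, and let $Z$ be the sum of $a_1a_2$ over them. By Lemma~\ref{lem:res}(c) and Observation~\ref{obs}, $Z\ge4$ if $x_3$ is part of a solution, and $Z=0$ otherwise.

The terminal splits on $b_3$ or on $b_4$. Both splits have $p=1/3$, $\gamma=0$, and mean residual zero on each side. By~\eqref{eq:triple}, and because $g_0$ and $g_4$ are independent of the other coordinates of $g$, at every site
\[
\mathbb E[\bar r^2\mid b_3]=2(a_0^2+a_1^2+a_2^2)-a_1a_2\psi_3,\qquad
\mathbb E[\bar r^2\mid b_4]=2(a_0^2+a_1^2+a_2^2).
\]
Energies that do not depend on $g$ add the same amount to $V_-$ and $V_+$. The other switch pairs cancel by Lemma~\ref{lem:hide}. Since $\psi_i$ is $2$ on the left and $-1$ on the right, we get exactly
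\[
\Delta=\frac{3(H_h+Z)}{N'}\ \text{ for }b_3,\qquad\qquad \Delta=\frac{3(H_h+1)}{N'}\ \text{ for }b_4 .
\]
By Lemma~\ref{lem:cmp}(c), the terminal splits on $b_3$ if and only if $x_3$ is part of a solution. The plan gives the location of every terminal, so the answer can be read from the splitting features. Lemmas~\ref{lem:tables} and~\ref{lem:seth} complete the proof.
\end{proof}

For $\alpha=0$ the construction has three trees. For $\beta=0$ its trees have constant depth.

\begin{corollary}\label{cor:dich}
Assume SETH. Let $f$ be strictly increasing, concave and three times continuously differentiable on $(0,\infty)$. If $f$ is affine, training with the $f$-rule takes $\tilde O(nm^2L^2)$ operations on every fixed acyclic schema. Otherwise it takes $\tilde O(nm^3L^3)$ operations, and this exponent is optimal in the sense of Definition~\ref{def:needs}.
\end{corollary}
\begin{proof}
For affine $f$ the rule minimizes the total squared error of the two children. This equals the node's sum of squared residuals minus, for each child, its squared residual sum divided by its size. The first term is the same for all splits, as is well known (see~\cite{joinboost}). So $O(mL)$ SumProd queries per node suffice. The other case is Section~\ref{sec:rules} together with Theorem~\ref{thm:main}.
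\end{proof}

\section{Approximation Algorithms}\label{sec:approx}

The sketch of~\cite{csp} estimates a sum of squared residuals with $O(mL)$ SumProd queries. It also gives the variance of a child within a constant factor: by linearity, subtract the child's exact mean times the sketch of its indicator. A median of $O(\log n)$ copies makes this hold for all splits at once. For a fixed schema and accuracy, one more tree thus costs $\tilde O(nmL^2)$ operations.

For a constant $C\ge1$, call a tree \emph{$C$-greedy} if it is grown as in Section~\ref{sec:rules}, except that each node may use any split whose score is at most $C$ times the least. Its leaves still predict exact mean residuals, as they do in~\cite{csp}. Both lower bounds in this section use Construction 1, with the earlier trees given as input.

\begin{theorem}\label{thm:assr}
Under SETH, approximating the sum of squared residuals of $m$ given trees with at most $L$ leaves, within any finite factor, needs time $n^{1+\alpha+\beta}$.
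\end{theorem}
\begin{proof}
Take $(e_1,e_2,e_3)=(\alpha+\beta,0,0)$ and the ensemble $F_1$. By Observation~\ref{obs}, the sum is nonzero exactly when there is a solution. Apply Lemma~\ref{lem:seth}.
\end{proof}

\begin{theorem}\label{thm:atree}
Assume SETH, fix $C\ge1$, and use the unweighted rule or the CART rule. Given $m$ trees with at most $L=2^h$ leaves, computing a $C$-greedy next tree of depth $h$ needs time $n^{1+\alpha+2\beta}$.
\end{theorem}
\begin{proof}
Take $(e_1,e_2,e_3)=(\alpha+\beta,0,\beta)$. Let $R$ be one tree that has all boxes of $X_3$ among its leaves. By Section~\ref{sec:ssr}, we can choose $h$ with $2^h=O(n^\beta)$ so that $R$ and the trees of $F_1$ have depth at most $h$. Write the path to each leaf of $R$ as bits $d_1,\dots,d_h$, padded with zeros. Let the leaf predict its \emph{code} $\sum_\ell d_\ell\Gamma^{h+1-\ell}$, where $\Gamma\ge4$ is an integer of polynomial size with $\Gamma^2>16C|J|$. The given ensemble is $R+F_1/2$.

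We claim that the rows of any depth-$\ell$ node of a $C$-greedy tree share their first $\ell$ bits. Suppose this holds at a node of depth $\ell<h$ whose rows differ in bit $\ell+1$. The corresponding split of $R$ is available there, so the node is split. On each side of the split of $R$, the residuals lie in an interval of length $2\Gamma^{h-\ell-1}$. Its score is therefore at most $2\Gamma^{2(h-\ell-1)}$. A split that leaves both values of the bit in one child leaves two residuals there at distance at least $\Gamma^{h-\ell}/2$. Under either rule its score is at least $\Gamma^{2(h-\ell)}/(8|J|)$, which is more than $C$ times as large. This proves the claim.

It follows that each leaf of the new tree lies inside one leaf of $R$. Its prediction is the negative of that leaf's code, minus half the average of $F_1$ over its rows. By Observation~\ref{obs}, there is a solution exactly when some negated prediction is not an integer and its integer part is the code of a box of $X_3$. Apply Lemma~\ref{lem:seth}.
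\end{proof}

\appendix
\section{Database Details}\label{app}

\begin{lemma}\label{lem:tables}
For fixed $k$ and $\delta$ and large $n$, the sites of Construction 2 are realized by the join of an acyclic schema that depends only on $k$ and $\delta$. The tables have at most $n^{1+5\delta}$ rows and $O(\log^2n)$-bit entries, and can be built in time $O(n^{1+6\delta})$. For a uniformly random row of the join, each additional column is independent of the tuple of spatial features, switches and label.
\end{lemma}
\begin{proof}
\emph{Labels.} Put $\kappa=\lceil\log_2n\rceil$. The number $\kappa(V_0+e_P(g))$ is a positive integer of $O(\log^2n)$ bits. Subtracting the largest possible square from an integer $M$ leaves at most $2\sqrt M$. Repeating this $O(\log\log n)$ times and padding with zeros writes the number as $w_1^2+\dots+w_\kappa^2$. Give $(P,g)$ the $2\kappa$ labels equal to its signal plus or minus $w_1,\dots,w_\kappa$. They have the required mean and variance. All probes share the same labels.

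\emph{Tables.} Give a name to each of the $O(mL)=O(n)$ sites that is neither a probe nor an anchor. Give three more names to anchors, one at the low corner and two at the high corner. The central table has columns
\[
(\mathrm{key},\ \mathrm{key}',\ \mathrm{copy},\ c,\ b_0,\dots,b_4,\ y).
\]
A name is used as both of its keys. An item $x_4\in X_4$ uses $(\mathrm{key},\mathrm{key}')=(x_4,*)$, where $*$ is a new value. Each name and each $x_4$ has $162\kappa$ rows, one for each $g$ and each of its labels, numbered by the column $\mathrm{copy}$. The following tables are attached to the central one.
\begin{itemize}
\item For $j\in[k]$, a table $(\mathrm{key},z_{1,j},z_{2,j},z_{3,j})$ holds the rows of Construction 1 and one row per name.
\item For $i\le3$, a table $(\mathrm{key}',s_{i,1},s_{i,2},z_{i,0})$ holds one row per name, and one row with key $*$ per item of $X_i$.
\item There are $8(3k+5)$ tables $(\mathrm{key}',\mathrm{count}_j)$. Each has $n$ rows for each anchor name, and one row for every other value of $\mathrm{key}'$.
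\end{itemize}
The join tree is a star. The join contains each anchor name $n^{8(3k+5)}=W$ times and every other site once. Each table has $O(n^{1+3\delta}\log n)$ rows.

\emph{Masking.} Put $Q=\lceil n^\delta\rceil$. Add to all tables a common column $\mathrm{mask}\in\mathbb Z_Q$, repeating every row for each of its $Q$ values. Encode the key, copy and count columns as integers, and replace each by its $O(1/\delta)$ digits in base $Q$. Add $\mathrm{mask}$ to every digit modulo $Q$. Two rows now join exactly when their masks agree and they joined before. So the join tree is unchanged, and each row of the old join becomes $Q$ rows. On these rows every new column takes each value in $\mathbb Z_Q$ once, which gives the independence. The tables have $O(n^{1+4\delta}\log n)$ rows, and each row takes polylogarithmic time to write.
\end{proof}

\end{document}
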